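# THE VALUE OF UNCOORDINATED EXPLORATION IN FEDERATED MULTI-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a federated multi-armed bandit (FMAB), heterogeneous agents seek the arm that is best on average. Their exploration is uncoordinated if each agent adapts its pulls to rewards that it has not yet shared. This paper asks how much communication that freedom saves. We consider anytime policies for Gaussian rewards with regret $c^*\log T+\mathcal O((\log T)^\beta)$, where $c^*$ is the Lai–Robbins constant, $0<\beta<1$, and the remainder is polynomial in the instance parameters. We propose FedSPRT-UE, which achieves this regret with $\log\log\log T/\log\frac1{1-\beta}+\mathcal O(1)$ communication rounds, and we prove that this number is optimal, including its constant. For $\beta<1/2$, coordinated exploration needs $(\log T)^{1-2\beta}$ rounds, even if any agent may call a round at any time, and this exponent is exact. Uncoordinated exploration therefore gives a doubly exponential saving. We also disprove the conjecture behind the analysis of the earlier FedUCB-UE algorithm.

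***Index Terms*—** Federated learning, multi-armed bandit, sequential test, communication complexity

## 1. INTRODUCTION

In an FMAB problem, each agent observes rewards from its own distributions, while the quality of an arm is its mean reward over all agents [1–3]. No agent can learn the best arm alone. The agents must communicate both to identify that arm and to decide how much to explore the others.

A common design lets the server prescribe every pull until the next communication. Yan *et al.* [1] proposed instead that agents react to their own fresh rewards, and called this *uncoordinated exploration* (UE). Their algorithm, FedUCB-UE, comes with a conditional $\mathcal O(\log T)$ regret bound. Coordinated algorithms attain that order too, so the bound does not show an advantage. We ask whether UE can achieve something that no coordinated policy can. The advantage appears when the regret must be close to optimal and communication is counted.

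### 1.1. Related Works

**FMAB.** Shi and Shen [2] and Zhu *et al.* [3] obtained logarithmic regret without the optimal constant. Réda *et al.* [4] proved lower bounds in a more general weighted model. For identical agents, Wang *et al.* [5] attained the Lai–Robbins constant [6] with finite expected communication by letting one agent do all the exploration. Heterogeneity rules out that approach.

**Batches and local adaptivity.** A batched algorithm becomes an FMAB algorithm when all agents pull the same arm. The best anytime guarantee with the optimal constant that we know of arises in this way. Jin *et al.* [7] use $\mathcal O(\log\log T)$ batches times an iterated logarithm, and show that $\mathcal O(\log\log T)$ batches are insufficient. Their model has no agent-initiated rounds. For identical agents, local adaptivity helps in best-arm identification [8]. For regret, however, the round lower bounds of Karpov and Zhang [9] are matched by a batched algorithm up to logarithmic factors in the regret.

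**Distributed testing and monitoring.** Our algorithm uses Wald's sequential probability ratio test (SPRT) [10], with the threshold divided among the agents as in Mei [11]. Adding an unscaled local change to an old global estimate is the idea behind geometric monitoring [12] and is related to the control variates of SCAFFOLD [13]. The square-root loss from sampling in prescribed groups is familiar from multistage testing [14]. Our lower bounds start from the change of measure of [6], with alternatives that approach a tie as in [15].

### 1.2. Our Contribution

**C1)** We propose FedSPRT-UE, which attains the Lai–Robbins constant with $\mathcal O(\log\log\log T)$ rounds. For every remainder exponent $\beta\in(0,1)$, we prove a lower bound with the same leading constant.

**C2)** We show that this saving needs both uncoordinated exploration and agent-initiated rounds. For $0<\beta<1/2$, the required numbers of rounds are as follows.

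| Exploration | Rounds called by | Number of rounds |
|---|---|---|
| either kind | the server | $\Omega((\log T)^{1-\beta})$ |
| coordinated | any agent | $(\log T)^{1-2\beta}$, exact exponent |
| uncoordinated | any agent | $(1+o(1))\log\log\log T/\log\frac1{1-\beta}$ |

**C3)** We show that Conjecture 1 of [1] is false and that FedUCB-UE can have polynomial regret.

## 2. PRELIMINARIES

There are $N\ge2$ agents and $M\ge2$ arms. At each step, every agent pulls one arm. Agent $i$ receives independent $\mathcal N(\mu_{i,m},1)$ rewards from arm $m$, which we regard as read in order from a tape indexed by $(i,m)$. The global mean of arm $m$ is $\mu_m\triangleq\frac1N\sum_i\mu_{i,m}$. An *instance* is a matrix $(\mu_{i,m})$ with a unique globally best arm, which the analysis labels $1$.

Let $\Delta_m\triangleq\mu_1-\mu_m$, and let $n_{i,m}(t)$ count the pulls of arm $m$ by agent $i$ up to step $t$. Define
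$$R(T)\triangleq\sum_{i,m}\Delta_m\mathbb E[n_{i,m}(T)],\qquad c^*\triangleq\sum_{m\ne1}\frac2{\Delta_m},\qquad H\triangleq2+\max_{i,m}|\mu_{i,m}|+\max_{m\neq1}\frac1{\Delta_m}.$$

At the end of any step, any agent may call a communication *round*, in which all observations so far may be pooled. Let $K(T)$ be the number of rounds up to step $T$. An agent's pulls and calls are functions of the time, a random seed, the data pooled at the latest round, and its own observations. Policies do not know $T$. We consider two restrictions.

- A policy is **coordinated** if its *pulls* depend only on the time, the seed and the pooled data.
- A policy is **scheduled** if its *calls* depend only on the time, the seed and the pooled data.

Batched algorithms obey both restrictions. FedUCB-UE is scheduled but not coordinated.

Fix $\beta\in[0,1)$ and let $g(x)\triangleq x^\beta+\log x$ for $x\geq1$. A policy is **$\beta$-efficient** if there are constants $C,p$ such that, for every instance and every $T\ge3$,
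$$R(T)\le c^*\log T+CH^pg(\log T).\tag{1}$$
The polynomial dependence on $H$ is the usual form of a finite-time bound, and our lower bounds use it. Throughout, constants $c,C,p$ may change from line to line.

## 3. FEDSPRT-UE ALGORITHM

Section 3.1 states the algorithm, and Section 3.2 explains its estimator.

### 3.1. FedSPRT-UE Algorithm

The algorithm runs in epochs $\ell=1,2,\dots$. Define
$$f_\ell\triangleq\ell+(3N+2)\log\ell,\qquad \omega_\ell\triangleq\sqrt{\frac{2f_\ell}{N\ell^3}},\qquad r_\ell\triangleq\sqrt{\frac{\log(\ell+2)}{\ell}}.$$
The *refresh epochs* are $\ell_1=1$ and
$$\ell_{k+1}=\big\lceil\max\{2\ell_k,\ r_{\ell_k}^{-2/(1-\beta)}\}\big\rceil.\tag{2}$$

Only some pulls are *recorded*, and the rewards of the others are ignored. Agent $i$ keeps the number $\nu_{i,m}$ and the mean $\widehat X_{i,m}$ of its recorded rewards from arm $m$. In a round, the agents send their means and the server returns the averages. Let $X^\circ_{i,m}(h)$ and $X^\circ_m(h)=\frac1N\sum_iX^\circ_{i,m}(h)$ be the values exchanged in the latest round before epoch $h$.

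**Phase 1. Initialization.** Each agent records one pull of each arm, and a round is held. Every epoch then consists of Phases 2 and 3.

**Phase 2. Local exploration.** In epoch $\ell$, agent $i$ forms the reference values
$$Y_{i,m}\triangleq\frac1\ell\sum_{h\le\ell}X^\circ_{i,m}(h),\qquad Y_m\triangleq\frac1\ell\sum_{h\le\ell}X^\circ_m(h).\tag{3}$$
All agents share the leader $a\triangleq\arg\max_mY_m$, with ties broken by index, and the gaps $d_m\triangleq Y_a-Y_m$. Agent $i$ estimates $\mu_m$ by
$$B_{i,m}\triangleq Y_m+\widehat X_{i,m}-Y_{i,m},\tag{4}$$
which it updates after each recorded pull.

The agent first records arm $a$ until $\nu_{i,a}=\ell^3$. Then, for each $m\ne a$, it records arm $m$ for as long as $\nu_{i,m}<\ell^3$ and the following test fails:
$$\nu_{i,m}\,d_m\Big(B_{i,a}-B_{i,m}-\omega_\ell-\frac{d_m}2\Big)\ge\frac{f_\ell}N.\tag{5}$$
It fills the phase to exactly $M\ell^3$ steps with unrecorded pulls of $a$.

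**Phase 3. Communication or exploitation.** If an agent still has a failing test, it calls a round, which we term an *alarm*, and the epoch ends. Otherwise, all agents pull $a$ for $\lceil e^\ell\rceil$ unrecorded steps, and then hold a round if $\ell$ is a refresh epoch.

No pull counters are transmitted.

### 3.2. Weighting the Local Update

FedUCB-UE gives the local change in (4) the weight $1/N$, which is that agent's share of the global mean. We give it weight $1$. The following informal calculation shows why.

Suppose that agent $i$ discovers a correction $\epsilon_i$ to its old local gap. The $\epsilon_i$ average to $\Delta-d$. With weight $\lambda$, test (5) stops after about $\frac{2\ell}{Nd^2}(1-2\lambda\epsilon_i/d)$ samples. The agents' total is then about
$$\frac{2\ell}{d^2}\Big(1-\frac{2\lambda(\Delta-d)}d\Big).$$
For $\lambda=1$, this is the tangent approximation to the ideal total $2\ell/\Delta^2$. Each agent explores by the wrong amount, but the errors cancel to first order without any communication. The averaging in (3) preserves this cancellation after a refresh, when an agent that has explored too much cannot undo its pulls.

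## 4. THEORETICAL GUARANTEE

Section 4.1 examines FedUCB-UE. Section 4.2 states the main results, which are proved in Sections 4.3 and 4.4.

### 4.1. The Balance Conjecture

In FedUCB-UE, each agent samples each arm at time $0$. At every multiple of a period $E$, the server broadcasts the averaged means $X^\circ_m$ and the counters $n_m=\max_in_{i,m}$. At step $t$, agent $i$ is forced to pull an arm with $En_{i,m}<n_m$ if one exists. Otherwise it maximizes
$$X^\circ_m+\frac{\widehat X_{i,m}-X^\circ_{i,m}}N+\sqrt{\frac{8\log t}{N\max\{1,n_m-2\}}}.$$
Here all pulls are recorded, and the maximum is our reading of [1, Eq. (4)] when $n_m\le2$. Conjecture 1 of [1] states that $\sum_t\mathbb P\{n_{i,m}(t)<n_m(t)/2-1\}<\infty$ for every suboptimal arm $m$.

**Proposition 1** *Let $M=2$, $E\ge2$ and $\kappa\triangleq\frac{8N}{(N-1)(E-1)}<1$, as holds for $N=20$ and $E=10$. On every instance, the conjecture fails and FedUCB-UE has $R(T)\ge T^{1-\kappa-o(1)}$.*

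*Proof.* Call the arms $x$ and $y$, in either order. Prescribe the following rewards up to step $2E$.

- All initial rewards are $0$ on $x$ and $1$ on $y$.
- Agent 1 then receives $1-4N$ from $y$, and a large constant $V$ whenever it pulls $x$.
- Every other agent receives $1$ whenever it pulls $y$, and at most $-2z$ on its next pull of $x$, where $z=\frac N{N-1}\sqrt{\frac{4\log T}{N(E-1)}}+C_0$.

All agents pull $y$ at step 1. Agent 1 then pulls $x$ through step $E$, while the others stay on $y$. For large $V$, all pull $x$ at step $E+1$. For large $T$, only agent 1 stays on $x$ through step $2E$. No pull is forced, and the counts of $x$ are now $(2E,2,\dots,2)$.

All index comparisons are strict. The same trajectory therefore occurs when the exactly prescribed rewards vary in a small neighborhood that does not depend on $T$. This event has probability $\exp(-2(N-1)z^2(1+o(1)))=T^{-\kappa-o(1)}$.

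With conditional probability at least $1/2$, all later sample means of $y$ are bounded by a constant. Up to step $T$, the bonus of $x$ is at most $\sqrt{4\log T/(N(E-1))}$, so its index is at most $C-C_0/2$, with $C$ independent of $C_0$. Arm $x$ is not forced either, since $En_{i,x}\ge2E=n_x$. For large $C_0$, it is therefore not pulled again by step $T$.

Taking $x$ optimal gives the regret bound. Taking $x$ suboptimal refutes the conjecture, because $2<E-1$ and $\sum_TT^{-\kappa-o(1)}=\infty$. ∎

### 4.2. Regret and Communication Bounds

**Theorem 1** *FedSPRT-UE is $\beta$-efficient. For $T\ge16$, it satisfies*
$$\mathbb E[K(T)]\le CH^p+\begin{cases}\log\log\log T\big/\log\frac1{1-\beta},&0<\beta<1,\\ \log_2\log T,&\beta=0.\end{cases}$$
*The constants here and in (1) depend only on $N,M,\beta$. Both bounds also hold for 1-sub-Gaussian rewards.*

**Theorem 2** *Consider any $\beta$-efficient policy with $0<\beta<1$. For Lebesgue-almost every instance, almost surely,*
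$$\liminf_{T\to\infty}\frac{K(T)}{\log\log\log T}\ge\frac1{\log\frac1{1-\beta}}.\tag{6}$$
*For $\beta=0$, the corresponding bound is $\liminf K(T)\frac{\log\log\log T}{\log\log T}\ge\frac17$.*

By Fatou's lemma, (6) also holds for $\mathbb E[K(T)]$. Thus FedSPRT-UE is optimal for every $\beta\in(0,1)$. The next two theorems give the cost of each restriction.

**Theorem 3** *The following statements hold for coordinated $\beta$-efficient policies.*

*(a) If $\beta<1/2$, every such policy has $\mathbb E[K(T)]=\Omega(\log T/g(\log T)^2)$ on every instance.*

*(b) If $0<\beta\le1/2$ and $0<\alpha<2\beta$, some such policy has $\mathbb E[K(T)]=\mathcal O((\log T)^{1-\alpha})$ on every instance.*

*(c) If $\beta\ge1/2$, every such policy satisfies (6) with the larger constant $1/\log\frac1{2-2\beta}$, read as $\infty$ at $\beta=1/2$.*

**Theorem 4** *Every scheduled $\beta$-efficient policy has $\mathbb E[K(T)]=\Omega(\log T/g(\log T))$ on every instance.*

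Coordination is therefore strictly worse for every $\beta$. For example, regret $c^*\log T+\mathcal O(\log\log T)$ takes $\mathcal O(\log\log T)$ rounds with UE and $\Omega(\log T/(\log\log T)^2)$ rounds without it.

### 4.3. Proofs of the Upper Bounds

Let $W_{i,m}(n)$ be the sum of the first $n$ centered rewards on the tape of recorded pulls of $(i,m)$. We first show that the local tests jointly certify the leader.

**Lemma 1** *The probability that a suboptimal leader is exploited in epoch $\ell$ is at most $2Me^{-\ell}\ell^{-2}$.*

*Proof.* By a union bound, outside an event of probability $2M\ell^{3N}e^{-f_\ell}=2Me^{-\ell}\ell^{-2}$, every arm $m$ and every vector $(n_i)\in\{1,\dots,\ell^3\}^N$ satisfy
$$\Big|\frac1N\sum_i\frac{W_{i,m}(n_i)}{n_i}\Big|<\frac1N\sqrt{2f_\ell\sum_i\frac1{n_i}}.\tag{7}$$
By (4), the average of $B_{i,m}$ over the agents is $\widehat X_m\triangleq\frac1N\sum_i\widehat X_{i,m}$. If all tests pass, then $d_m>0$ for $m\neq a$. Dividing (5) by $\nu_{i,m}d_m$ and averaging gives
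$$\widehat X_a-\omega_\ell-\widehat X_m\ge\frac{d_m}2+\frac{f_\ell}{N^2d_m}\sum_i\frac1{\nu_{i,m}}\ge\frac1N\sqrt{2f_\ell\sum_i\frac1{\nu_{i,m}}},$$
where the last step is the AM–GM inequality. For the leader, the right side of (7) equals $\omega_\ell$. Hence (7) implies $\mu_a>\mu_m$. ∎

The rest of the analysis is pathwise. Let $\Lambda\ge1$ be the least number such that
$$|W_{i,m}(n)-W_{i,m}(n')|\le\Lambda\sqrt{(n-n')\log(n+2)}\quad\text{for all }i,m\text{ and }0\le n'<n.\tag{8}$$
For $x\geq1$ we have $\mathbb P(\Lambda>x)\le2NM\sum_nn(n+2)^{-x^2/2}$, so each moment of $\Lambda$ is bounded in terms of $N$ and $M$. We write $x\lesssim y$ for $x\le C(H\Lambda)^py$, and $x=O_*(y)$ for $|x|\lesssim y$. Let $\rho_\ell\triangleq\sqrt{g(\ell)/\ell}$.

**Lemma 2** *Throughout epoch $\ell$, the quantities $\widehat X_{i,m},X^\circ_{i,m}(\ell),Y_{i,m}$ equal $\mu_{i,m}+O_*(\rho_\ell)$. There is an $\ell_0\lesssim1$ such that, in every epoch $\ell\ge\ell_0$, the leader is arm 1, test (5) passes whenever $\nu_{i,m}\ge4f_\ell/(N\Delta_m^2)$, and no alarm occurs.*

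*Proof.* All sample means are $O_*(1)$, so passing (5) requires $\nu_{i,m}\gtrsim\ell$. The leader and any arm with a failing test have count $\ell^3$. By (8), all sample means therefore have error $O_*(r_\ell)$ from the end of Phase 2 of epoch $\ell$ onward.

Let $\ell_k<\ell\le\ell_{k+1}$. By (2), either $\ell\le2\ell_k$ or $r_{\ell_k}^2\le2\ell^{\beta-1}$. In both cases $r_{\ell_k}\le C\rho_\ell$. Epoch $\ell_k$ ended with a round, so the first claim holds for $\widehat X_{i,m}$ and $X^\circ_{i,m}(\ell)$. It is trivial for $\ell=1$, and it extends to $Y_{i,m}$ because $\frac1\ell\sum_{h\le\ell}\rho_h\le2\rho_\ell$.

Both $\rho_\ell$ and $\omega_\ell\le C/\ell$ decay polynomially. From some $\ell_0\lesssim1$ onward, the leader is thus arm 1, and both $d_m$ and $B_{i,1}-B_{i,m}-\omega_\ell$ lie within $\Delta_m/8$ of $\Delta_m$. The left side of (5) is then at least $\nu_{i,m}\Delta_m^2/4$. Enlarging $\ell_0$ so that $\ell^3\ge4f_\ell/(N\Delta_m^2)$ excludes alarms. ∎

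The next lemma makes the cancellation in Section 3.2 precise.

**Lemma 3** *At any time in epoch $\ell$, each arm $m\ne1$ satisfies*
$$\frac{\Delta_m^2}2\sum_i\nu_{i,m}\le\ell+\Delta_m\sum_iW_{i,m}(\nu_{i,m})+O_*(g(\ell)).\tag{9}$$

*Proof.* Write $\Delta=\Delta_m$ and define
$$u_i(h)\triangleq\big(X^\circ_1(h)-X^\circ_{i,1}(h)+\mu_{i,1}\big)-\big(X^\circ_m(h)-X^\circ_{i,m}(h)+\mu_{i,m}\big)-\Delta.$$
Then $\sum_iu_i(h)=0$. By Lemma 2, both $u_i(h)$ and its running average $\bar u_i(h)\triangleq\frac1h\sum_{h'\le h}u_i(h')$ are $O_*(\rho_h)$. Enlarge $\ell_0$ so that both are at most $\Delta/4$ in absolute value for $h\ge\ell_0$.

Fix $i$, and write $\nu=\nu_{i,m}$ and $W=W_{i,m}$. Suppose first that the $\nu$-th sample was recorded in an epoch $j\ge\ell_0$. Test (5) failed in that epoch with $n=\nu-1$ samples, so $n\lesssim j$. At that moment,
$$B_{i,1}-B_{i,m}-\omega_j=\Delta+\bar u-\frac{W(n)}n+O_*(1/j),\qquad \bar u\triangleq\bar u_i(j).$$
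Let $d$ be the value of $d_m$ in epoch $j$. The failed test gives
$$n\Big[\frac{\Delta^2}2-\frac{(d-\Delta)^2}2+d\bar u\Big]\le\frac jN+dW(n)+O_*(g(j)).$$
Here $d-\Delta$ and $\bar u$ are $O_*(\rho_j)$. By (8), $W(n)$ and $W(\nu)$ are $O_*(j\rho_j)$, and their difference is $O_*(g(j))$. Since $j\rho_j^2=g(j)$, we obtain
$$\frac{\nu\Delta^2}2\Big(1+\frac{2\bar u}\Delta\Big)\le\frac jN+\Delta W(\nu)+O_*(g(j)).$$
Multiply by $1-2\bar u/\Delta\in[\frac12,\frac32]$. Both $\nu\bar u^2$ and $\bar uW(\nu)$ are $O_*(g(j))$, so
$$\frac{\nu\Delta^2}2-\Delta W(\nu)\le\frac1N\sum_{h\le j}\Big(1-\frac{2u_i(h)}\Delta\Big)+O_*(g(j)).\tag{10}$$
The summands with $h\ge\ell_0$ are positive. Hence (10) remains true with $\ell$ in place of $j$.

If the $\nu$-th sample was recorded before epoch $\ell_0$, then the left side of (10) and the total of the summands with $h<\ell_0$ are both $O_*(1)$. So (10) again holds with $\ell$ in place of $j$. Summing over $i$ cancels every $u_i(h)$ and proves (9). ∎

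**Proof of Theorem 1.** Let $L=\log T$. Every epoch $\ell\ge\ell_0$ lasts more than $e^\ell$ steps, so step $T$ lies in an epoch $\ell\le L+1+\ell_0$. At step $T$, the variable $W_{i,m}(\nu_{i,m})$ is a sum of $T$ martingale differences and has mean zero. Taking expectations in (9) bounds the regret of recorded pulls by $c^*L+CH^pg(L)$.

Unrecorded pulls in Phase 2 are suboptimal only before epoch $\ell_0$, so they cost $O_*(1)$. By Lemma 1, the expected cost of exploitation is at most $\sum_\ell2HN\lceil e^\ell\rceil\cdot2Me^{-\ell}\ell^{-2}\le CH$. This proves (1).

By Lemma 2, $K(T)\le\#\{k:\ell_k\le L\}+O_*(1)$. For $\beta=0$, use $\ell_k\ge2^{k-1}$. For $\beta>0$, put $\gamma=1/(1-\beta)$ and $x_k=\log\ell_k$. Then $x_k\to\infty$ and $x_{k+1}\ge\gamma(x_k-\log(x_k+2))$. Thus $x_k$ eventually grows geometrically, and $\sum_{k\geq2}\log(x_k+2)/x_k<\infty$. It follows that $x_k\ge c\gamma^k$ for large $k$. At most $\log\log L/\log\gamma+C$ indices therefore satisfy $\ell_k\le L$. ∎

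**Proof of Theorem 3(b).** Modify the algorithm in three ways.

1. Replace (3) by $Y_{i,m}=X^\circ_{i,m}(\ell)$ and $Y_m=X^\circ_m(\ell)$.
2. Record each arm $m\ne a$ until its count is at least $\min\{\ell^3,\,2(f_\ell+\ell^\beta)/(Nd_m^2)\}$. Use (5) only to decide on an alarm.
3. Refresh at the epochs $\ell_{k+1}=\ell_k+\lceil\ell_k^\alpha\rceil$.

This policy is coordinated, all agents have the same counts, and Lemma 1 is unchanged. Constants may now depend on $\alpha$. Counts after epoch $\ell$ are again $\gtrsim\ell$. The latest round before epoch $\ell\geq 2$ closed an epoch $\ell'\ge\ell/2$ with $\ell-\ell'\le2\ell^\alpha$, so all estimates have error $O_*(r_\ell)$. Beyond some epoch $\ell_0\lesssim1$, the leader is thus arm 1, $d_m\ge\Delta_m/2$, the cap $\ell^3$ is inactive, and $\nu_{i,m}\lesssim\ell$ for $m\ne1$.

Fix $m\ne1$. Let $x_\ell$ be the growth of its count from the end of epoch $\ell'$ to the end of epoch $\ell$. Let $y_\ell$ be the largest value of $|B_{i,1}-B_{i,m}-d_m|$ over all agents during epoch $\ell$. For $\ell\ge2\ell_0$,
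$$\ell y_\ell\lesssim\sqrt{(x_\ell+1)\log(\ell+2)},\qquad x_\ell\lesssim\ell^\alpha+\ell'y_{\ell'}.$$
The first bound follows from (8). The second holds because $d_m$ changes by at most $y_{\ell'}$ between epochs $\ell'$ and $\ell$.

Early epochs have $x_\ell\lesssim1$. Hence, for every $J$, the number $z=\max_{\ell\le J}(x_\ell+1)/\ell^\alpha$ satisfies $z\lesssim1+\sqrt z$, and so $z\lesssim1$. This gives $\ell y_\ell\lesssim\ell^{\alpha/2}\sqrt{\log(\ell+2)}$.

At the end of Phase 2, the left side of (5) is at least $(f_\ell+\ell^\beta)/N-O_*(\ell y_\ell+1)$. Since $\alpha<2\beta$, alarms stop after $O_*(1)$ epochs. Therefore $K(T)\le CL^{1-\alpha}+O_*(1)$.

Finally, suppose that the common count $\nu$ of arm $m$ last increased in an epoch $j\ge2\ell_0$. In that epoch,
$$\frac{N\nu d_m^2}2\le j+O_*(j^\beta),\qquad d_m=\Delta_m-\frac1{N\nu}\sum_iW_{i,m}(\nu)+O_*(j^{\beta-1}).$$
Together with $d_m^2\ge\Delta_m^2+2\Delta_m(d_m-\Delta_m)$, these give (9). If $j<2\ell_0$, then (9) is trivial. The regret bound now follows as in Theorem 1. ∎

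### 4.4. Proofs of the Lower Bounds

Fix a $\beta$-efficient policy, an instance, and an arm $m\ne1$ with gap $\Delta$. Constants may now depend on the policy and the instance, but they are uniform over compact sets of instances with best arm 1.

Write $n_i(t)=n_{i,m}(t)$ and $S(t)=\sum_in_i(t)$. Let $V_i(t)$ be the sum of agent $i$'s centered rewards from arm $m$ up to step $t$. Then $\mathbb EV_i=0$ and $\mathbb EV_i^2=\mathbb En_i\le C\log t$. Let $\mathcal F_t$ be generated by the seed and all observations up to step $t$.

For $w\in\mathbb R^N$, let $\mathbb P_w$ be the law obtained by raising each $\mu_{i,m}$ by $w_i$. On $\mathcal F_t$,
$$Z_w(t)\triangleq\log\frac{d\mathbb P}{d\mathbb P_w}=\sum_i\Big(\frac{w_i^2n_i(t)}2-w_iV_i(t)\Big).$$
Given a large $L$, put $\delta=\Delta+1/L$ and $Z=Z_{\delta\mathbf 1}$. Although $Z$ is built from order $L$ noisy terms, efficiency forces it to stay within order $g(L)$ of $\log t$. Efficiency also constrains each agent's count.

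**Lemma 4** *For large $L$ and $L/2\le\log t\le L$,*
$$\mathbb E|Z(t)-\log t|\le Cg(L),\tag{11}$$
$$\mathbb E\Big|S(t)-\frac{2\log t}{\Delta^2}\Big|\le C\big(g(L)+\sqrt L\big),\tag{12}$$
$$\mathbb E\Big|n_1(t)-\frac{2\log t}{N\Delta^2}\Big|\le C\sqrt{Lg(L)}.\tag{13}$$

*Proof.* Let $w$ have average $\delta$ and entries in $[0,2\delta]$. Under $\mathbb P_w$, arm $m$ is best by a margin of $1/L$. By (1), the regret up to step $t$ is at most $L^q$ for a constant $q$. The event $\mathcal E=\{S(t)\le Nt/2\}$ therefore has $\mathbb P_w(\mathcal E)\le L^{q+1}/t$. Changing measure gives, for $x\geq0$,
$$\mathbb P\big(\mathcal E,\ Z_w(t)\le\log t-(q+1)\log L-x\big)\le e^{-x}.$$
Moreover, $\mathbb P(\mathcal E^c)\le CL/t$ and $\mathbb E(-Z_w)_+\le\mathbb Ee^{-Z_w}=1$. Hence
$$\mathbb E(\log t-Z_w(t))_+\le C\log L.\tag{14}$$

Since $\mathbb EZ=\delta^2\mathbb ES/2$, (14) gives $\mathbb ES(t)\ge2\log t/\Delta^2-C\log L$. This holds for every suboptimal arm. Subtracting the contributions of the other arms from (1) yields $\mathbb EZ(t)\le\log t+Cg(L)$. With (14), this proves (11). The identity $\delta^2S/2=Z+\delta\sum_iV_i$ then proves (12).

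For (13), take $j\ne1$, $s=\sqrt{g(L)/L}$ and $w^\pm=\delta(\mathbf 1\pm s(\mathbf e_1-\mathbf e_j))$, where the $\mathbf e_i$ are coordinate vectors. Then
$$Z_{w^\pm}-Z=\pm s\delta^2(n_1-n_j)+\frac{s^2\delta^2}2(n_1+n_j)\mp s\delta(V_1-V_j).$$
By (11) and (14), $\mathbb E(Z-Z_{w^\pm})_+\le Cg(L)$ for both signs. Consequently,
$$\mathbb E|n_1-n_j|\le C\big(g(L)/s+sL+\sqrt L\big)\le C\sqrt{Lg(L)}.$$
Combining this with (12) proves (13). ∎

For $t<t'$, let $\mathcal Q$ be the event that the window $[t,t')$ is *quiet*, meaning that none of its steps ends with a round. Each proof below shows that long windows are unlikely to be quiet.

**Proof of Theorem 3(a).** Let $L=\log T$, $\sqrt T\le t<t'\le T$ and $h=\log(t'/t)\geq1$. The policy is coordinated, so $\mathcal F_t$ determines the pulls that would be made through step $t'$ if no round occurred. Let $G$ be the increment of $Z$ along those pulls. Given $\mathcal F_t$, it has law $\mathcal N(v,2v)$ for some $v\ge0$. On $\mathcal Q$, it equals $Z(t')-Z(t)$.

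At any point $y\ge h/2$, the density of $\mathcal N(v,2v)$ is at most $C/\sqrt h$, uniformly in $v$. This is immediate for $v\ge y/2$. For $0<v<y/2$, the density is at most $(4\pi v)^{-1/2}e^{-y^2/(16v)}\le C/y$. For $v=0$, there is no mass in this range. Thus, for $0<x\le h/2$, (11) and Markov's inequality give
$$\mathbb P(\mathcal Q)\le\mathbb P\big(|Z(t')-Z(t)-h|>x\big)+\mathbb P\big(|G-h|\le x\big)\le\frac{Cg(L)}x+\frac{Cx}{\sqrt h}.$$
Taking $x=4Cg(L)$ shows that $\mathbb P(\mathcal Q)\le1/2$ whenever $h\ge C'g(L)^2$. Since $\beta<1/2$, the interval $[\sqrt T,T]$ contains $\Omega(L/g(L)^2)$ disjoint windows of this kind. ∎

**Proof of Theorem 4.** Use the same $L,t,t',h$. For a scheduled policy, $\mathcal Q\in\mathcal F_t$. Consider the shifts $w^+=\delta\mathbf 1$ and $w^-=\delta\mathbf 1-(2N/L)\mathbf e_2$. Arm $m$ is best by $1/L$ under the first and has gap $1/L$ under the second. Both regrets up to step $t'$ are at most $L^q$.

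Agent 1 has the same reward distributions under both shifts. On $\mathcal Q$, its pulls in steps $t+1,\dots,t'$ therefore have the same conditional law given $\mathcal F_t$. Each such pull costs at least $1/L$ under one of the two shifts. Adding the regrets and changing measure on $\mathcal F_t$ gives
$$2L^q\ge\frac{t'-t}L\,\mathbb E\Big[\mathbb 1_{\mathcal Q}\,e^{-\max\{Z_{w^+}(t),\,Z_{w^-}(t)\}}\Big].$$
We have $\mathbb E|Z_{w^+}(t)-Z_{w^-}(t)|\le C$. By (11), the maximum is thus at most $\log t+Cg(L)$ with probability at least $3/4$. If $\mathbb P(\mathcal Q)\ge1/2$, then $e^h-1\le8L^{q+1}e^{Cg(L)}$, so $h\le C'g(L)$. The interval $[\sqrt T,T]$ contains $\Omega(L/g(L))$ disjoint windows with larger $h$. ∎

**Proof of Theorems 2 and 3(c).** By (13), agent 1's count reveals the global gap accurately. In a quiet window, however, agent 1 has only old information about agent 2. We compare these two accuracies.

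Let $\theta=\mu_{2,m}$ range over a compact interval $I$ on which arm 1 remains uniquely best, and fix all other means. The function $\psi(\theta)\triangleq2/(N\Delta(\theta)^2)$ has derivative bounded away from zero on $I$. Put $L_0=\log t$, $L=\log t'$ and $\eta=\sqrt{g(L)/L}$. We claim that, for large $t$,
$$\int_I\mathbb P_\theta(\mathcal Q)\,d\theta\le C(L_0\eta^2)^{1/5}.\tag{15}$$
We may assume that $\lambda\triangleq(L_0\eta^2)^{-1/5}\ge1$. Let $k=\lceil\lambda L_0\rceil$.

Run the policy with the rounds in $[t,t')$ suppressed, and with all entries of tape $(2,m)$ after the $k$-th replaced by zero. Let $U$ be the resulting value of $n_1(t')/L$. It equals the actual value on $\mathcal Q\cap\{n_2(t)\le k\}$. By (13), the bound $\mathbb En_2(t)\le CL_0$ and Markov's inequality,
$$\mathbb P_\theta(\mathcal Q)\le\frac C\lambda+\mathbb P_\theta\big(|U-\psi(\theta)|\le\lambda\eta\big).$$

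The only inputs to $U$ whose law depends on $\theta$ are $k$ Gaussian samples. Given their mean, the law of $U$ is free of $\theta$. For each value of $U$, the set of $\theta\in I$ with $|U-\psi(\theta)|\le\lambda\eta$ has length at most $C\lambda\eta$. Writing $\varphi_k$ for the density of $\mathcal N(0,1/k)$, we obtain
$$\int_I\mathbb P_\theta\big(|U-\psi(\theta)|\le\lambda\eta\big)\,d\theta\le C\lambda\eta\int_{\mathbb R}\sup_{\theta\in I}\varphi_k(x-\theta)\,dx\le C\lambda\eta\sqrt k\le\frac C\lambda.$$
This proves (15).

For $\beta>0$, choose $\gamma>1/(1-\beta)$ and $t_j=\lceil\exp\exp(\gamma^j)\rceil$. The bounds (15) for the windows $[t_j,t_{j+1})$ are summable. By Fubini's theorem and the Borel–Cantelli lemma, for almost every $\theta\in I$, almost surely only finitely many windows are quiet. There are $(1+o(1))\log\log\log T/\log\gamma$ windows before $T$. Letting $\gamma$ decrease to $1/(1-\beta)$ along a sequence proves (6) for almost every $\theta\in I$. A countable cover by such intervals, and Fubini's theorem in the other means, extend this to almost every instance.

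For $\beta=0$, take $t_j=\lceil\exp((j!)^7)\rceil$. The bound (15) is then $\mathcal O((j^{-6}\log j)^{1/5})$, which is summable. There are $(\frac17+o(1))\log\log T/\log\log\log T$ windows before $T$.

For a coordinated policy, the whole count $S(t')$ is determined by $\mathcal F_t$ on $\mathcal Q$. We may therefore repeat the argument with $S/N$ in place of $n_1$ and (12) in place of (13). For $\beta\ge1/2$, this gives (15) with $\eta=L^{\beta-1}$. Every $\gamma>1/(2-2\beta)$ is then admissible, which proves Theorem 3(c). ∎

## 5. CONCLUSIONS

Uncoordinated exploration lets agents correct their total amount of exploration without communicating. For regret $c^*\log T+\mathcal O((\log T)^\beta)$ with $0<\beta<1/2$, it reduces the required number of rounds from a power of $\log T$ to a multiple of $\log\log\log T$. FedSPRT-UE attains the best possible multiple. The saving requires that agents can call rounds, so it is unavailable under periodic communication.

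These results concern growth in $T$, and we have not optimized the dependence on $N$, $M$ and the gaps. At $\beta=0$, a factor of order $\log\log\log T$ remains between Theorems 1 and 2. We have also not shown that Theorem 4 or the constant in Theorem 3(c) is tight.

## 6. REFERENCES

[1] Z. Yan, Q. Xiao, T. Chen, and A. Tajer, "Federated multi-armed bandit via uncoordinated exploration," in *Proc. IEEE ICASSP*, 2022.

[2] C. Shi and C. Shen, "Federated multi-armed bandits," in *Proc. AAAI*, 2021.

[3] Z. Zhu, J. Zhu, J. Liu, and Y. Liu, "Federated bandit: A gossiping approach," in *Proc. ACM SIGMETRICS*, 2021.

[4] C. Réda, S. Vakili, and E. Kaufmann, "Near-optimal collaborative learning in bandits," in *Proc. NeurIPS*, 2022.

[5] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," in *Proc. AISTATS*, 2020.

[6] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, pp. 4–22, 1985.

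[7] T. Jin, J. Tang, P. Xu, K. Huang, X. Xiao, and Q. Gu, "Almost optimal anytime algorithm for batched multi-armed bandits," in *Proc. ICML*, 2021, pp. 5065–5073.

[8] C. Tao, Q. Zhang, and Y. Zhou, "Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits," in *Proc. IEEE FOCS*, 2019.

[9] N. Karpov and Q. Zhang, "Communication-efficient collaborative regret minimization in multi-armed bandits," in *Proc. AAAI*, 2024.

[10] A. Wald, *Sequential Analysis*, Wiley, New York, 1947.

[11] Y. Mei, "Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks," *IEEE Transactions on Information Theory*, vol. 54, pp. 2072–2089, 2008.

[12] I. Sharfman, A. Schuster, and D. Keren, "A geometric approach to monitoring threshold functions over distributed data streams," in *Proc. ACM SIGMOD*, 2006.

[13] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

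[14] G. Lorden, "Asymptotic efficiency of three-stage hypothesis tests," *Annals of Statistics*, vol. 11, pp. 129–140, 1983.

[15] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, vol. 44, pp. 377–399, 2019.
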